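# Removing the KL Term from the PAC-Bayes Flatness Bound via Sample Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Sun and Roy [26] bound the risk of a Gibbs classifier by its empirical risk, its "flatness", and a multiple of $\mathrm{KL}(Q\|P)/m$. We show that the KL term can be replaced by the suboptimality of the posterior in an explicit convex program. For the solution of that program the term is zero, even when its divergence from the prior is of order $m$. The resulting theorem implies the bound of Yang, Sun and Roy and contains Catoni's bound as a special case. Its rate constant is optimal. We give a problem on which it certifies the risk to within $\tilde O(m^{-1/2})$, while the PAC-Bayes-kl and Catoni bounds lose $\tilde\Omega(m^{-1/4})$ even with a prior learned from part of the sample. The proof couples tilted samples for all hypotheses by thinning one common sequence of examples.

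## 1 Introduction

PAC-Bayes theory [19] supplies risk certificates for randomized classifiers, including nonvacuous ones for neural networks [5]. For zero–one loss, the benchmarks are the PAC-Bayes-kl bound [22, 17] and Catoni's bound [4]. Up to a logarithmic term, the standard proof template cannot improve on them [8]. Both charge the posterior $Q$ for its divergence from a prior $P$. When that divergence is comparable to the sample size $m$, the certificate stays a constant distance above the empirical risk.

One would like to pay less when the hypotheses drawn from $Q$ agree on the training examples. Yang, Sun and Roy [26] formalized this agreement as "flatness" and proved a fast-rate bound in terms of it. However, no general bound that sees only the empirical risk, the flatness and the KL divergence can gain more than $O(\log m)$ nats over the PAC-Bayes-kl bound (Proposition 2.4). To benefit from flatness, one has to change the complexity term.

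Bayesian statistics suggests how much could be gained. In Watanabe's asymptotic theory [24], the *expected* generalization gap of a Gibbs posterior is governed by the posterior variance of the per-example losses, and no divergence appears. We prove a finite-sample, high-probability inequality of this kind, for every prior and every data distribution.

### 1.1 Contributions

i) We extend Catoni's bound by subtracting from the KL term the value of a data-dependent variational problem; see Section 3.

ii) We deduce a flatness bound, valid for all posteriors, whose complexity term vanishes at an explicit posterior $Q^\star$. It also lowers the coefficient of the complexity term in [26] from $6/(ch^4)+96/h^2$ to at most $1+1/(2ch^2)$; see Section 4.

iii) We prove a polynomial separation from the benchmark bounds, with or without sample splitting, and give lower bounds for our constants; see Sections 4.1 and 4.2.

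## 2 Background

Let $\mathcal D$ be a distribution on $\mathcal Z$, let $S=(z_1,\dots,z_m)\sim\mathcal D^m$, and let $\mathcal F$ be a class of loss functions $f:\mathcal Z\to\{0,1\}$, with $(f,z)\mapsto f(z)$ measurable. For a distribution $Q$ on $\mathcal F$, put
$$g_Q(z)=\mathbb E_{f\sim Q}f(z),\qquad L(Q)=\mathbb E_{z\sim\mathcal D}\,g_Q(z),\qquad \hat L(Q)=\frac1m\sum_{i=1}^m g_Q(z_i).$$
We write $L(f)$ and $\hat L(f)$ for point masses, and $\mathrm{kl}(q\|p)$ for the divergence between Bernoulli distributions. Throughout, the prior $P$ does not depend on $S$, and $\delta\in(0,1)$.

For bounded $\phi$, let $P^\phi$ have $P$-density proportional to $e^\phi$. We use the Donsker–Varadhan identity
$$\mathbb E_Q\phi-\mathrm{KL}(Q\|P)=\log\mathbb E_Pe^{\phi}-\mathrm{KL}(Q\|P^\phi).\tag{1}$$
The *Gibbs posterior* $P_\beta$ is $P^\phi$ for $\phi=-\beta m\hat L$.

### 2.1 PAC-Bayes

**Theorem 2.1** (PAC-Bayes-kl [22, 17]; see [8, Cor. 2]). *With probability at least $1-\delta$, for all $Q$,*
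$$\mathrm{kl}\big(\hat L(Q)\,\|\,L(Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt m/\delta)}m .$$

**Theorem 2.2** (Catoni [4, Thm. 1.2.6]). *Fix $\lambda>0$ and let $t=1-e^{-\lambda}$. With probability at least $1-\delta$, for all $Q$,*
$$-\log\big(1-tL(Q)\big)\le\lambda\hat L(Q)+\frac{\mathrm{KL}(Q\|P)+\log(1/\delta)}m .$$

### 2.2 Flatness

For $h\in[0,1]$, the *$h$-flatness* of [26] is
$$F_h(Q)=\frac1m\sum_{i=1}^m\mathbb E_Q\big[f(z_i)-(1+h)g_Q(z_i)\big]^2 .$$
Write $\hat V(Q)=F_0(Q)=\frac1m\sum_i g_Q(z_i)(1-g_Q(z_i))$. Expanding the square gives
$$F_h(Q)=h^2\hat L(Q)+(1-h^2)\hat V(Q).\tag{2}$$

**Theorem 2.3** (Yang, Sun and Roy [26, Thm. 4.3]). *Fix $c>0$ and $h\in(0,1)$. With probability at least $1-\delta$, for all $Q$,*
$$L(Q)\le\hat L(Q)+cF_h(Q)+\Big(\frac2{ch^4}+\frac{32}{h^2}\Big)\frac{3\,\mathrm{KL}(Q\|P)+\log(1/\delta)+5}m .$$

The standard lower-bound construction for Occam's razor bounds (see [14]) limits every result of this form.

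**Proposition 2.4.** *Fix $m$, and let $U(r,v,K)$ be nondecreasing in $v$ and $K$. Suppose that for every $\mathcal F$, $\mathcal D$ and $P$, with probability at least $1/2$, all $Q$ satisfy $L(Q)\le U(\hat L(Q),\hat V(Q),\mathrm{KL}(Q\|P))$. Then for $k\in\{0,\dots,m\}$, $v\ge0$ and $p\in(0,1)$,*
$$m\,\mathrm{kl}(k/m\,\|\,p)+\log(2m+2)\le K\quad\Longrightarrow\quad U(k/m,v,K)\ge p .$$

The obstruction is a point mass on a lucky hypothesis, which is perfectly flat. The proof is in Appendix A.4.

## 3 Extending Catoni's Bound by Thinning

Fix $\lambda>0$, $t=1-e^{-\lambda}$ and $\beta\ge0$. Catoni's proof compares $\mathcal D$ with the tilted distribution $\mathcal D_f$ given by
$$\frac{d\mathcal D_f}{d\mathcal D}(z)=\frac{1-tf(z)}{1-tL(f)}=\frac{e^{-\lambda f(z)}}{1-tL(f)},\tag{3}$$
and it treats each $f$ separately. A sample from $\mathcal D_f$ can be produced by *$f$-thinning*: delete each example on which $f$ errs, independently with probability $t$. We thin the same sequence for every $f$. This lets us control quantities that involve all hypotheses at once.

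Call a continuous function $\psi:[0,1]\to\mathbb R$ *admissible* if
$$(1-q)\,\psi(q)+q\log\big(t+(1-t)e^{\psi(q)-\beta}\big)\le0\qquad\text{for all }q\in[0,1].\tag{4}$$
For a finite sequence $T$ of examples, define
$$J_T(Q)=\mathrm{KL}(Q\|P)+\sum_{z\in T}\psi(g_Q(z)),\qquad J_T^\star=\inf_QJ_T(Q).$$
Finally, let
$$\omega=\min\Big\{\beta tm,\ 1+\log\Big(1+\frac{tm}{1-t}\Big)\Big\}.\tag{5}$$

**Proposition 3.1.** *Let $\psi$ be admissible. With probability at least $1-\delta$, for all $Q$,*
$$-\log\big(1-tL(Q)\big)\le(\lambda+\beta)\hat L(Q)+\frac{\mathrm{KL}(Q\|P)-J_S^\star+\log(1/\delta)+\omega}m .\tag{6}$$

The choice $\beta=0$, $\psi=0$ is admissible and gives Theorem 2.2 exactly.

*Outline of the proof.* Let $W(f,T)=\exp\big(J_T^\star-\beta\sum_{z\in T}f(z)\big)$. We first show that $\mathbb E\,W(f,T)\le1$ when $f\sim P$ and $T$ is the $f$-thinning of any *fixed* sequence. To do so, we bound all the infima $J_T^\star$ using a single posterior, the marginal of $f$ after tilting by $W$. Its divergence from $P$ cancels, and what remains is a sum of terms of the form (4).

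We then apply this inequality to prefixes of an i.i.d. sequence. Keeping exactly $m$ survivors costs a factor $e^\omega$. By (3), the resulting expectation is the exponential moment needed for (6). Details are in Appendix A.1. ∎

## 4 A Flatness Bound with a Vanishing Complexity Term

Given $c>0$ and $h\in(0,1]$, let $t\in(0,1)$ be the unique solution of $-\log(1-t)=(1+ch^2)t$. Set
$$\lambda=(1+ch^2)t,\qquad\kappa=c(1-h^2)t,\qquad\beta=\log\frac{1-e^{-(1+c)t}}t\ \ge0 .\tag{7}$$
Since $ch^2=\sum_{j\ge1}t^j/(j+1)\le t/(2(1-t))$, we have
$$\frac1t\le1+\frac1{2ch^2}.\tag{8}$$

**Definition 4.1** (Excess complexity). Let
$$J(Q)=\mathrm{KL}(Q\|P)+\beta m\hat L(Q)-\kappa m\hat V(Q).$$
This convex functional has a unique minimizer $Q^\star$ (Lemma A.2). The *excess complexity* of $Q$ is $\mathcal E(Q)=J(Q)-J(Q^\star)$.

**Remark 4.2.** The functional $J$ is the usual PAC-Bayes training objective with a reward for disagreement. Up to a constant, it equals $\mathrm{KL}(Q\|P_\beta)-\kappa m\hat V(Q)$. Comparing with $Q=P_\beta$ gives $\mathrm{KL}(Q^\star\|P_\beta)\le\kappa m/4$. Hence $Q^\star$ minimizes $\hat L(Q)+\mathrm{KL}(Q\|P)/(\beta m)$ to within $\kappa/(4\beta)$ when $\beta>0$. The reward spreads $Q^\star$ over competing hypotheses when such hypotheses exist, which is how the obstruction in Proposition 2.4 is avoided.

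**Theorem 4.3** (Main theorem). *Fix $c>0$ and $h\in(0,1]$, and define $\omega$ by (5) and (7). With probability at least $1-\delta$, for all $Q$,*
$$L(Q)\le\hat L(Q)+cF_h(Q)+\frac{\mathcal E(Q)+\log(1/\delta)+\omega}{tm}.\tag{9}$$
*The left side may be replaced by the larger quantity $-t^{-1}\log(1-tL(Q))$. In particular,*
$$L(Q^\star)\le\hat L(Q^\star)+cF_h(Q^\star)+\Big(1+\frac1{2ch^2}\Big)\frac{\log(1/\delta)+\omega}{m}.$$

*Outline of the proof.* The parameters (7) make $\psi(q)=\beta q-\kappa q(1-q)$ admissible. For this choice $J_S=J$, and (2) turns (6) into (9). See Appendix A.2. ∎

At $h=1$ we have $\beta=\kappa=\omega=0$ and $\mathcal E(Q)=\mathrm{KL}(Q\|P)$, which is Catoni's bound. Combining this case with $h<1$ improves Theorem 2.3 for every posterior.

**Corollary 4.4.** *Fix $c>0$ and $h\in(0,1)$. With probability at least $1-\delta$, for all $Q$,*
$$L(Q)\le\hat L(Q)+cF_h(Q)+\Big(1+\frac1{2ch^2}\Big)\frac{\min\{\mathrm{KL}(Q\|P),\ \mathcal E(Q)+\omega\}+\log(2/\delta)}m .$$

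Because $Q^\star$ pays no complexity term, we can let $h\to0$ as $m$ grows, keeping the temperature fixed.

**Corollary 4.5.** *Fix $\beta>0$, let $\ell=\log(e(m+1)/\delta)$, and assume $m\ge4\ell$. Define $Q^\star$ using $\beta$ and*
$$\kappa=\log\frac{1-t}{1-te^\beta},\qquad\text{where } t=e^{-\beta}\sqrt{\ell/m}.$$
*With probability at least $1-\delta$,*
$$L(Q^\star)\le\hat L(Q^\star)+(e^\beta-1)\hat V(Q^\star)+2e^\beta\sqrt{\ell/m}.\tag{10}$$
*On the same event, the right side also bounds the risk of the Gibbs posterior $P_{\beta-\log(1-t)}$.*

Up to a logarithm, the remainder in (10) has the order of a test-set bound on $m$ fresh examples, although $Q^\star$ is trained on the whole sample.

### 4.1 Comparison with the kl and Catoni Bounds

The usual way to shrink the KL term is to learn the prior on part of the sample [1, 7]. The following problem separates (10) from that method.

Let $I=\mathrm{kl}(\frac14\|\frac12)$ and $d=\lfloor(mI-\sqrt m\log m)/\log2\rfloor$, with $m$ large. Draw a target $a^*$ uniformly from $\mathbb F_2^d$. An example is $z=(x,y)$, where $x$ is uniform on $\mathbb F_2^d$ and $y$ is $\langle a^*,x\rangle$ flipped with probability $1/4$. The class consists of the functions $f_a(z)=\mathbf 1\{\langle a,x\rangle\ne y\}$, so the optimal risk is $1/4$.

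**Proposition 4.6** (Separation). *Fix $\delta\le1/10$ and let $m\to\infty$.*

*(i) With the uniform prior and $\beta=\log3$, the right side of (10) is $\frac14+O(\sqrt{\log m/m})$ with probability tending to one.*

*(ii) For each $m$, fix $k\in\{1,\dots,m\}$ and a rule that builds a prior from the first $m-k$ examples. Apply one of Theorems 2.1–2.3, with any parameters fixed in advance, to the last $k$ examples. With probability at least $\frac14-\delta-o(1)$, the resulting bound on $L(Q)$ is, for every $Q$, at least*
$$\frac14+\frac{\sqrt I}{8\,m^{1/4}\sqrt{\log m}} .$$
*For $k=m$, the second term can be replaced by a positive constant.*

The proof is in Appendix A.3.

### 4.2 Optimality

**Proposition 4.7.**

*(i) Fix $c,h$, and let $t,\kappa,\beta$ be as in (7). Suppose Theorem 4.3 holds in the form (9) for all $m,\delta,\mathcal F,\mathcal D,P$, with constants $t'>0$, $\kappa'=c(1-h^2)t'$ and $\beta'\ge0$ in place of $t,\kappa,\beta$, and with a sequence $\omega_m=o(m)$ in place of $\omega$. Then $t'\le t$. If $t'=t$, then $\beta'\le\beta+\kappa$.*

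*(ii) In (10), $e^\beta-1$ cannot be replaced by a smaller constant, even if the remainder is replaced by another sequence tending to zero.*

*(iii) For every $\beta>0$ there is $\eta>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $m$, some problem has*
$$\mathbb P\big(\hat V(P_\beta)\le\varepsilon\ \text{ and }\ L(P_\beta)-\hat L(P_\beta)\ge\eta\big)>\delta .$$

Thus the rate constant $1/t$ is exactly optimal, and $\beta$ is optimal up to an additive $\kappa\le ct$. By (iii), the disagreement reward cannot be dropped: (10) fails with $P_\beta$ in place of $Q^\star$, whatever constant depending on $\beta$ multiplies the flatness. The proof is in Appendix A.4.

## 5 Related Work

The closest earlier results are bounds localized at a Gibbs distribution. The idea of offsetting the KL term by an empirical free energy is Catoni's [4, Sec. 1.3], and related bounds appear in [15, 6, 21]. For example, Rivasplata et al. [21, Sec. 2.1] prove, in our notation,
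$$L(Q)-\hat L(Q)\le4\beta+\frac{\mathrm{KL}(Q\|P_\beta)+2+\log((1+\sqrt e)/\delta)}{\sqrt m}.$$
The price $4\beta$ is paid however flat the posterior is, whereas (10) pays $(e^\beta-1)\hat V(Q^\star)$. Maurer [18] treats Gibbs posteriors at low temperature, with a complexity term given by the prior volume of good hypotheses.

The link between posterior variance and generalization is due to Watanabe [24]. It is closely tied to the leave-one-out identity of Gelfand, Dey and Chang [9]. In our setting, that identity says that deleting $z_i$ changes $q=g_{P_\beta}(z_i)$ to $qe^\beta/(1-q+qe^\beta)\le q+(e^\beta-1)q(1-q)$, which explains our constant. Other results on the expected gap include [2] for Gibbs posteriors and [13] for disagreement. Proposition 4.7(iii) shows that the relation in expectation does not carry over directly to high probability.

Empirical Bernstein and coin-betting bounds [23, 12] adapt to variation across examples and keep $\mathrm{KL}(Q\|P)$. Relative bounds [3, 4], excess-loss bounds [20] and recursive bounds [25] exploit agreement with a reference predictor and also keep a divergence term. Proposition 4.6 does not cover these methods.

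Objectives that reward posterior variance were used by Masegosa [16] to control the risk of model averages, with the KL term retained. Rejection sampling from a shared sequence is a standard coupling (see [11]), and using a marginal posterior as a reference measure is familiar from [4]. We have not seen these devices combined as in Lemma A.1.

## 6 Conclusion

For a suitably chosen posterior, flatness alone controls the generalization gap. Every other posterior pays only for its suboptimality in a convex program.

Some questions remain. We do not know whether the logarithmic term $\omega$ is needed when $\beta>0$. Our proof uses binary losses, and a version for bounded losses would be useful. Finally, evaluating the bound requires averages under a Gibbs-type distribution. Lemma A.2 shows that no partition function is needed, but we have not tested the bound on large models.

## A Proofs

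### A.1 Proof of Proposition 3.1

Recall that $W(f,T)=\exp\big(J_T^\star-\beta\sum_{z\in T}f(z)\big)$. Note that $|J_T^\star|\le|T|\max|\psi|$.

**Lemma A.1** (Thinning inequality). *Fix $z_1,\dots,z_n$. Draw $f\sim P$, and delete each $z_i$ independently with probability $tf(z_i)$. The sequence $T$ of survivors satisfies $\mathbb E\,W(f,T)\le1$.*

*Proof.* Let $w(f)=\mathbb E[W(f,T)\mid f]$, which is bounded above and bounded away from zero. Put $Z=\mathbb E_Pw$, define $d\bar Q=(w/Z)\,dP$, and let $q_i=g_{\bar Q}(z_i)$. Then
$$\mathbb E_{\bar Q}\log w=\mathrm{KL}(\bar Q\|P)+\log Z.\tag{11}$$
For every possible $T$ we have $J_T^\star\le J_T(\bar Q)$. The deletions are independent given $f$, so
$$w(f)\le e^{\mathrm{KL}(\bar Q\|P)}\prod_{i=1}^n\Big[tf(z_i)+(1-tf(z_i))\,e^{\psi(q_i)-\beta f(z_i)}\Big].$$
Take logarithms and integrate against $\bar Q$, under which $f(z_i)$ is Bernoulli with mean $q_i$:
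$$\mathbb E_{\bar Q}\log w\le\mathrm{KL}(\bar Q\|P)+\sum_{i=1}^n\Big[(1-q_i)\psi(q_i)+q_i\log\big(t+(1-t)e^{\psi(q_i)-\beta}\big)\Big].$$
Each summand is nonpositive by (4). Comparing with (11) gives $\log Z\le0$. ∎

Now draw an infinite i.i.d. sequence from $\mathcal D$ and, independently, $f\sim P$. Apply $f$-thinning. Let $T_n$ be the survivors among the first $n$ examples, and let $\tilde S$ be the first $m$ survivors. Conditioning on the sequence and using Lemma A.1, we get
$$\mathbb E\,W(f,T_n)\le1\qquad\text{for every }n.\tag{12}$$
Given $f$, this procedure is rejection sampling. Hence $\tilde S\sim\mathcal D_f^m$, and $\tilde S$ is independent of the sequence of deletion indicators. By (3),
$$M:=\mathbb E\,W(f,\tilde S)=\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{f\sim P}\,e^{\phi_S(f)},$$
where
$$\phi_S(f)=J_S^\star-(\lambda+\beta)m\hat L(f)-m\log(1-tL(f)).$$
We bound $M$ in two ways.

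*First bound.* Let $N$ be the number of deletions before the $m$-th survivor. Then
$$\mathbb E[N\mid f]=\frac{mtL(f)}{1-tL(f)}\le\nu:=\frac{mt}{1-t}.$$
On the event $N=k$ we have $T_{m+k}=\tilde S$. So (12) gives $\mathbb E[W(f,\tilde S)\mathbf 1\{N=k\}]\le1$ for every $k\ge0$. Multiply by $r^k$, where $r=\nu/(1+\nu)$, and sum over $k$. Conditional independence and Jensen's inequality yield
$$r^{\nu}M\le\mathbb E\big[W(f,\tilde S)\,r^N\big]\le\frac1{1-r}=1+\nu .$$
Since $r^{-\nu}=(1+1/\nu)^\nu\le e$, we obtain $M\le e(1+\nu)$.

*Second bound.* Condition (4) forces $\psi\le\beta$, because its left side is positive whenever $\psi(q)>\beta\ge0$. Appending one example therefore raises $J^\star_T$, and hence $\log W$, by at most $\beta$. The sequence $\tilde S$ extends $T_m$ by $N'=m-|T_m|$ examples, and $\mathbb E[N'\mid f]\le tm$. Using conditional independence and Jensen's inequality again,
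$$1\ge\mathbb E\,W(f,T_m)\ge\mathbb E\big[W(f,\tilde S)\,e^{-\beta N'}\big]\ge e^{-\beta tm}M .$$

Together these bounds give $M\le e^\omega$. By Markov's inequality, $\log\mathbb E_Pe^{\phi_S}\le\omega+\log(1/\delta)$ with probability at least $1-\delta$. On that event, (1) gives
$$\mathbb E_Q\phi_S\le\mathrm{KL}(Q\|P)+\omega+\log(1/\delta)\qquad\text{for all }Q.$$
Convexity of $p\mapsto-\log(1-tp)$ now yields (6). ∎

### A.2 Proof of Theorem 4.3 and Its Corollaries

Let $\psi(q)=\beta q-\kappa q(1-q)$, so that $J_S=J$. For $u\in[0,1]^m$, define $Q_u$ by
$$\frac{dQ_u}{dP}(f)\propto\exp\Big(-\sum_{i=1}^m\big[\beta-\kappa(1-2u_i)\big]f(z_i)\Big).\tag{13}$$

**Lemma A.2.** *The functional $J$ has a unique minimizer $Q^\star$, and $Q^\star=Q_u$ for $u_i=g_{Q^\star}(z_i)$. Moreover, for every $u\in[0,1]^m$,*
$$\mathcal E(Q_u)\le\kappa\sum_{i=1}^m\big(g_{Q_u}(z_i)-u_i\big)^2.$$

*Proof.* Call $(f(z_i))_{i\le m}\in\{0,1\}^m$ the pattern of $f$. By the chain rule for KL, it suffices to minimize over posteriors that agree with $P$ conditionally on the pattern. These form a finite-dimensional simplex on which $J$ is continuous, so a minimizer $Q^\star$ exists.

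We have $\psi(q)=\psi(u_i)+\psi'(u_i)(q-u_i)+\kappa(q-u_i)^2$. Combined with (1), this gives, for a constant $C_u$,
$$J(Q)=C_u+\mathrm{KL}(Q\|Q_u)+\kappa\sum_i\big(g_Q(z_i)-u_i\big)^2.\tag{14}$$
In particular $J(Q^\star)\ge C_u$, which proves the last claim.

Now take $u_i=g_{Q^\star}(z_i)$ and $R_s=(1-s)Q^\star+sQ_u$. By (14) and convexity of KL,
$$0\le J(R_s)-J(Q^\star)\le-s\,\mathrm{KL}(Q^\star\|Q_u)+\kappa ms^2 .$$
Letting $s\downarrow0$ gives $Q^\star=Q_u$. Uniqueness then follows from (14). ∎

*Proof of Theorem 4.3.* Let $\Lambda(s)=\log(1-t+te^s)$. This function is increasing and convex, with $\Lambda(0)=0$. The left side of (4) equals
$$\psi(q)-\beta q+q\,\Lambda(\beta-\psi(q))=-\kappa q(1-q)+q\,\Lambda(\beta-\psi(q)).$$
By (7), $te^\beta=1-(1-t)e^{-\kappa}$, which says that $\Lambda(\beta+\kappa)=\kappa$. Also,
$$\beta-\psi(q)=(1-q)(\beta+\kappa q)\le(1-q)(\beta+\kappa).$$
Hence $\Lambda(\beta-\psi(q))\le(1-q)\kappa$, and $\psi$ is admissible.

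By (2) and (7), $\lambda\hat L(Q)+\kappa\hat V(Q)=t\,(\hat L(Q)+cF_h(Q))$. Therefore
$$(\lambda+\beta)\hat L(Q)+\frac{\mathrm{KL}(Q\|P)-J_S^\star}m=t\big(\hat L(Q)+cF_h(Q)\big)+\frac{\mathcal E(Q)}m .\tag{15}$$
Substitute this into (6) and divide by $t$. The statement for $Q^\star$ follows from (8). ∎

*Proof of Corollary 4.4.* Apply Theorem 4.3 with $\delta/2$ to the pairs $(c,h)$ and $(ch^2,1)$, which share the same $t$. For the second pair, $\mathcal E(Q)=\mathrm{KL}(Q\|P)$ and $\omega=0$. Its flatness term is $ch^2\hat L(Q)\le cF_h(Q)$, by (2). Conclude with a union bound and (8). ∎

*Proof of Corollary 4.5.* Let $\lambda=-\log(1-t)$. The choices $c=(\lambda+\kappa)/t-1$ and $h^2=(\lambda/t-1)/c$ reproduce $t,\kappa,\beta$ in (7).

The power series of the logarithm shows that $\lambda/t-1$ and $\kappa/t-(e^\beta-1)$ are nonnegative. Since $te^\beta\le1/2$, their sum is
$$\frac{-\log(1-te^\beta)}t-e^\beta\le te^{2\beta}.$$
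As $\hat L,\hat V\le1$, it follows that
$$\hat L+cF_h=\frac{\lambda\hat L+\kappa\hat V}t\le\hat L+(e^\beta-1)\hat V+te^{2\beta}.$$
Also $\omega+\log(1/\delta)\le\ell$, because $t\le1/2$. Both $te^{2\beta}$ and $\ell/(tm)$ equal $e^\beta\sqrt{\ell/m}$, which proves (10). Finally, (15) and (1) show that $P_{\lambda+\beta}$ minimizes the right side of (9), so the bound for $Q^\star$ also applies to it. ∎

For later use, note that $\kappa\le-\log(1-te^\beta)\le2\sqrt{\ell/m}$ in this corollary.

### A.3 Proof of Proposition 4.6

Let $s=\sqrt m\log m$. Every $a\ne a^*$ has risk $1/2$, so $L(Q)=\frac12-\frac14Q(a^*)$. Define
$$R_n(a)=\prod_{i\le n}\tfrac32\cdot3^{-f_a(z_i)} .$$
This is the density of $n$ examples under target $a$, relative to the uniform distribution. The variable $\log R_n(a^*)$ has mean $nI$ and variance at most $n$. For $a\ne a^*$, $R_n(a)$ has mean one.

*(i)* By Lemma A.2 and (13) with $\beta=\log3$,
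$$1-Q^\star(a^*)\le e^{\kappa m}\sum_{a\ne a^*}\frac{R_m(a)}{R_m(a^*)} .$$
By the Markov and Chebyshev inequalities, the logarithm of the right side is at most
$$\kappa m+d\log2-mI+O_{\mathbb P}(\sqrt m)=-s+O_{\mathbb P}(\sqrt{m\log m}).$$
So $1-Q^\star(a^*)\le1/m$ with probability tending to one. In that case $\hat V(Q^\star)\le1/m$ and $\hat L(Q^\star)\le\hat L(f_{a^*})+1/m=\frac14+O_{\mathbb P}(m^{-1/2})$. Substitute these estimates into (10).

*(ii)* Let $P'$ be the learned prior. We claim that, with probability tending to one,
$$\frac{\mathrm{KL}(Q\|P')+1}k\ge\frac I{3s}\qquad\text{for all }Q\text{ with }Q(a^*)\ge\tfrac12 .\tag{16}$$
This is immediate if $k\le3s/I$, so suppose $k>3s/I$. Changing measure to uniform examples,
$$\mathbb E\,\frac{2^dP'(a^*)}{R_{m-k}(a^*)}=\sum_a\mathbb E_{\rm unif}\,P'(a)=1 .$$
The Markov and Chebyshev inequalities then give
$$\log\frac1{P'(a^*)}\ge d\log2-(m-k)I-O_{\mathbb P}(\sqrt m)=kI-s-O_{\mathbb P}(\sqrt m).$$
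This is at least $kI/2$ with probability tending to one. By data processing,
$$\mathrm{KL}(Q\|P')\ge Q(a^*)\log\frac1{P'(a^*)}-\log2\ge\frac{kI}4-1 .$$
The left side of (16) is thus at least $I/4$, which proves the claim.

Let $\hat L'$ be the empirical risk on the last $k$ examples, and let $U(Q)$ be the risk bound. By (2) and (8), the bound of Theorem 2.3 is at least that of Theorem 2.2 with $\lambda$ from (7). It therefore suffices to treat Theorems 2.1 and 2.2. For both, whenever $U(Q)<1$,
$$U(Q)\ge\hat L'(Q)\qquad\text{and}\qquad\mathrm{kl}\big(\hat L'(Q)\,\|\,U(Q)\big)\ge\frac{\mathrm{KL}(Q\|P')+1}k .\tag{17}$$
For Theorem 2.2 this uses $-\log(1-tp)-\lambda q\le\mathrm{kl}(q\|p)$, an instance of (1).

Greenberg and Mohri [10] show that $\mathbb P(\mathrm{Bin}(k,p)\ge kp)>1/4$ when $p>1/k$. Hence $\hat L'(f_{a^*})\ge1/4$ with probability at least $1/4$; for $k\le4$, a single error suffices. So, with probability at least $\frac14-\delta-o(1)$, this event and (16) both hold and $U$ is a valid bound for all $Q$.

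On that event, let $\varepsilon=\frac18\sqrt{I/s}$ and suppose $U(Q)<\frac14+\varepsilon$. Validity gives $U(Q)\ge\frac14$ and $Q(a^*)>1-4\varepsilon\ge\frac12$. Thus $\hat L'(Q)>\frac14-\varepsilon$, and
$$\mathrm{kl}\big(\hat L'(Q)\,\|\,U(Q)\big)\le\frac{(U(Q)-\hat L'(Q))^2}{U(Q)(1-U(Q))}<\frac{64\varepsilon^2}3=\frac I{3s}.$$
This contradicts (16) and (17). When $k=m$, (16) holds with $I/4$ on the right, and the same argument works with $\varepsilon=\sqrt{3I}/16$. ∎

### A.4 Proofs of Propositions 2.4 and 4.7

Since $k$ is a mode of $\mathrm{Bin}(m,k/m)$,
$$\mathbb P\big(\mathrm{Bin}(m,p)=k\big)\ge\frac{e^{-m\,\mathrm{kl}(k/m\|p)}}{m+1}.\tag{18}$$
We use two problems.

- In the *coordinate problem* with parameters $(N,p)$, an example $z\in\{0,1\}^N$ has i.i.d. Bernoulli$(p)$ coordinates. The prior is uniform on the $N$ coordinate functions.
- In the *product problem* with parameter $p$, $\mathcal D$ is uniform on $m^3$ points. Under the prior, the values $f(z)$ are i.i.d. Bernoulli$(p)$. The $m$ examples are distinct with probability at least $1-1/m$.

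*Proof of Proposition 2.4.* Take the coordinate problem with $N=\lceil(m+1)e^{m\,\mathrm{kl}(k/m\|p)}\rceil$, so that $\log N\le K$. By (18), some hypothesis makes exactly $k$ errors with probability at least $1-1/e>1/2$. This event intersects the event on which the bound holds. The point mass on that hypothesis gives
$$p\le U(k/m,0,\log N)\le U(k/m,v,K).\qquad∎$$

*Proof of Proposition 4.7(i).* Let $\lambda'=(1+ch^2)t'$, and let $P$ be a point mass with risk $p\in(0,1)$. Then $\mathcal E(P)=0$ and $F_h(P)=h^2\hat L(P)$.

Fix a rational $q\in[0,1]$, let $qm$ be an integer, and take $\delta=e^{-m\,\mathrm{kl}(q\|p)}/(2m+2)$. By (18), the bound holds on some sample with $\hat L(P)=q$. Letting $m\to\infty$ gives $t'p\le\lambda'q+\mathrm{kl}(q\|p)$. Taking the infimum over $q$,
$$t'p\le-\log\big(1-p(1-e^{-\lambda'})\big).$$
Dividing by $p$ and letting $p\to0$ gives $t'\le1-e^{-\lambda'}$. Equivalently, $t'<1$ and $-\log(1-t')/t'\le1+ch^2$. The left side is increasing in $t'$, so $t'\le t$.

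Now let $t'=t$. Take the product problem with $\delta=1/2$, and a sample of distinct points on which the bound holds. As in (15), the bound reads
$$tmL(Q)-(\lambda+\beta')m\hat L(Q)-\mathrm{KL}(Q\|P)\le-\min J+o(m),$$
where $J$ is defined with $\beta'$. For $Q=P_{\lambda+\beta'}$, the left side is at least
$$tmp(1-m^{-2})+m\log(1-p+pe^{-\lambda-\beta'}).$$
Since $\hat V\le\hat L$, (1) gives $-\min J\le m\log(1-p+pe^{\kappa-\beta'})$. Divide by $mp$, let $m\to\infty$, and then let $p\to0$. This yields $t+e^{-\lambda-\beta'}\le e^{\kappa-\beta'}$, that is,
$$te^{\beta'}\le e^\kappa(1-e^{-\lambda-\kappa})=te^{\beta+\kappa}.\qquad∎$$

*Proof of Proposition 4.7(ii).* Take the product problem and a sample of distinct points. By (13), $Q^\star$ is a product measure that agrees with $P$ off the sample. Hence $L(Q^\star)\to p$. Since $\kappa\to0$, the values $g_{Q^\star}(z_i)$ converge uniformly to $q=pe^{-\beta}/(1-p+pe^{-\beta})$. Therefore $\hat V(Q^\star)\to q(1-q)>0$, and
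$$\frac{L(Q^\star)-\hat L(Q^\star)}{\hat V(Q^\star)}\longrightarrow\frac{p-q}{q(1-q)}=\frac{e^\beta-1}{1+(e^\beta-1)q}.$$
The limit tends to $e^\beta-1$ as $p\to0$. ∎

*Proof of Proposition 4.7(iii).* Choose $q\in(0,\frac12)$ with $\rho:=(1-q)/q<e^\beta$, and put $\eta=(\frac12-q)/2$. Let $k=\lceil qm\rceil$, $X\sim\mathrm{Bin}(m,\frac12)$ and $b_j=\mathbb P(X=j)$.

The ratio $b_{j+1}/b_j=(m-j)/(j+1)$ decreases in $j$. It is at most $\rho$ for $j\ge k$, and it tends to $\rho>1$ for $j=k-O(1)$. Summing a geometric series on each side of $k$ gives, for large $m$,
$$\mu:=\mathbb E\min\{1,e^{-\beta(X-k)}\}\le Cb_k,$$
where $C$ depends only on $q$ and $\beta$.

Take the coordinate problem with $p=\frac12$ and $N=\lceil1/(2\mu)\rceil$. Let $X_a$ be the number of errors of hypothesis $a$. Fix an integer $n\ge1$ with $e^{-\beta n}\le\min\{\varepsilon,\eta\}$, and define the disjoint events
$$E_a=\Big\{X_a=k-n,\ \ \sum_{a'\ne a}e^{-\beta(X_{a'}-k)}<1\Big\}.$$
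The second condition is unchanged if each term is truncated at one. Since $(N-1)\mu\le\frac12$, Markov's inequality shows that it has probability at least $\frac12$. The $X_a$ are independent, so
$$\mathbb P\Big(\bigcup_aE_a\Big)\ge\frac{Nb_{k-n}}2\ge\frac{b_{k-n}}{4Cb_k}\longrightarrow\frac{\rho^{-n}}{4C}.$$
On $E_a$, the Gibbs posterior puts mass at most $e^{-\beta n}$ outside hypothesis $a$. Hence $\hat V(P_\beta)\le\varepsilon$ and $\hat L(P_\beta)\le q+\eta$, while $L(P_\beta)=\frac12=q+2\eta$. Take $\delta=\rho^{-n}/(8C)$. ∎
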